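\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exmpl}{Example}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sat}{\mathrm{sat}}

\begin{document}

\title{Optimal Data Aggregation under Localized Information Privacy for Every Prior and Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localized information privacy (LIP) keeps the posterior of a user's data within a factor $e^{\epsilon}$ of the prior. Jiang, Li and Tandon proposed a randomized response that minimizes the mean square error (MSE) of aggregation under LIP, but it is private only when every input has probability at least $1/(1+e^{\epsilon})$. We treat all priors on a finite domain, all budgets and all vector-valued queries. The least MSE equals the error formula of randomized response plus a second term, which lies between $1/2$ and $3$ times an explicit nearest-neighbor functional of the prior. A random walk of at most two steps achieves the upper bound. For summation, and for queries of any fixed dimension, we compute an exactly optimal mechanism in polynomial time. For $d$ inputs and arbitrary dimension, histograms included, we come within a factor $1+\eta$ of the optimum in time $\min\{d,1+e^{\epsilon}\}^{O(1/\eta)}$ times a polynomial. Under the gap exponential time hypothesis, the exponent $1/\eta$ cannot be improved for general queries.
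\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{verages} and histograms of personal data are often collected by a party that the users do not trust. Each user can then randomize her data before reporting it. Local differential privacy (LDP) protects such a report whatever the distribution of the data. When that distribution is public, one may instead limit how far a report can move the curator's belief. This is the idea of information privacy \cite{CF}. Jiang, Li and Tandon \cite{JLT,JLTj} developed its local version, LIP, and asked which LIP mechanism minimizes the MSE of the aggregate.

Their main result \cite[Theorems 2, 3 and 5]{JLT} gives one answer for surveys, sums and histograms. With prior $P$, input $x$ is reported as $y$ with probability
\begin{equation}\label{eq:rr}
q_{xy}=e^{-\epsilon}P_y+(1-e^{-\epsilon})\mathbf{1}\{x=y\}.
\end{equation}
The MSE is then $2e^{-\epsilon}-e^{-2\epsilon}$ times the prior variance. As the same authors later pointed out \cite{JLTc}, this mechanism is $\epsilon$-LIP only if $\min_xP_x\ge 1/(1+e^{\epsilon})$. A domain of size $d$ therefore needs $\epsilon\ge\log(d-1)$, and a single rare input can force a much larger budget. They suggest merging rare inputs, without a guarantee on the resulting error.

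Outside this range, the general exact methods that we know of go through the vertices of a polytope of posteriors. This is the approach of \cite{LTS} for LIP, and of Grosse, Saeidian and Oechtering \cite{GSO} for pointwise maximal leakage (PML). There can be exponentially many vertices. Closed forms under PML are known for binary inputs, uniform priors and small budgets \cite{GSO}. Relations between the two notions are used for mechanism design in \cite{GSSOS}, and approximations for small leakage appear in \cite{ZSS}. More is known under LDP. There, randomized response on consecutive bins is optimal for scalar regression \cite{Bins} and for binary testing \cite{SPR}. For a fixed number of hypotheses, Ravi \cite{Ravi} computes an optimal LDP channel to any additive accuracy in polynomial time. These results optimize over a different set of channels, and Section~\ref{sec:eval} shows that consecutive bins can fail to be optimal under LIP.

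The following example shows how much can be lost by merging inputs.

\begin{exmpl}\label{ex:one}
A curator sums answers $X\in\{-1,0,1\}$ with $P_{-1}=P_1=0.009$, at budget $e^{\epsilon}=99$. Before \eqref{eq:rr} can be used, the inputs must be merged into groups of probability at least $0.01$. This forces $-1$ and $1$ into one group. The posterior mean is then always zero, and the MSE is the whole prior variance. The optimal mechanism instead hides each rare answer among a small random share of the zeros. Its MSE is less than $12\%$ of the prior variance (Section~\ref{sec:eval}).
\end{exmpl}

We make three contributions.

(1) We determine the least MSE up to universal constants, by one formula that holds for every prior, budget and query (Theorem~\ref{thm:formula}). The constants do not depend on the domain size or on the dimension. The upper bound is achieved by an explicit mechanism, which becomes \eqref{eq:rr} whenever \eqref{eq:rr} is private.

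(2) We solve the summation problem of \cite{JLT} exactly, in polynomial time, with no restriction on the prior or the budget (Theorem~\ref{thm:exact}). The same holds for queries of any fixed dimension.

(3) For arbitrary dimension we give a deterministic approximation scheme (Theorem~\ref{thm:scheme}). At a fixed budget it runs in time $2^{O(1/\eta)}$ times a polynomial, and we prove a matching conditional lower bound (Theorem~\ref{thm:hard}).

Section~\ref{sec:def} recalls the privacy notions and relates them. Section~\ref{sec:model} sets up the optimization problem. Section~\ref{sec:trade} states the theorems and outlines their proofs, Section~\ref{sec:eval} works out examples, and Section~\ref{sec:con} concludes. The appendices contain the full proofs.

\section{Privacy Definitions}\label{sec:def}

The input $X$ takes values in a set $\D$ of size $d\ge2$, with known probabilities $P_x>0$. A mechanism is a stochastic matrix $q_{xy}=\Pr(Y=y\mid X=x)$ with a finite output alphabet of any size. We write $\lambda_y=\Pr(Y=y)$ and discard outputs of probability zero.

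\begin{defi}[$\epsilon$-LIP \cite{JLT}]
A mechanism is $\epsilon$-LIP if $e^{-\epsilon}\le q_{xy}/\lambda_y\le e^{\epsilon}$ for all $x$ and $y$.
\end{defi}

\begin{defi}[$\epsilon$-PML \cite{PML}]
A mechanism is $\epsilon$-PML if $q_{xy}/\lambda_y\le e^{\epsilon}$ for all $x$ and $y$.
\end{defi}

Throughout, $\epsilon>0$ and
\[
a=e^{-\epsilon},\qquad K=1+e^{\epsilon},\qquad
\C=\Big\{\nu\in\R^{\D}:\ 0\le\nu(x)\le KP_x,\ \sum_x\nu(x)=1\Big\}.
\]
As in Bayesian persuasion \cite{KG}, it is convenient to describe a mechanism by its posteriors. A \emph{splitting} is a finite family $(\lambda_y,\nu_y)$ with $\lambda_y>0$, $\nu_y\in\C$ and $\sum_y\lambda_y\nu_y=P$. In other words, it lists the output probabilities and posteriors of a $(\log K)$-PML mechanism.

\begin{prop}\label{prop:split}
The formula
\begin{equation}\label{eq:mech}
q_{xy}=\lambda_y\Big(a+(1-a)\frac{\nu_y(x)}{P_x}\Big)
\end{equation}
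is a bijection between splittings and $\epsilon$-LIP mechanisms.
\end{prop}
\begin{proof}
For a splitting, \eqref{eq:mech} is a stochastic matrix with output law $\lambda$. Conversely, given a mechanism, solve \eqref{eq:mech} for $\nu_y$. The entries of $\nu_y$ sum to one, and $\sum_y\lambda_y\nu_y=P$. Since $a+(1-a)K=e^{\epsilon}$, the two LIP inequalities are equivalent to $0\le\nu_y(x)\le KP_x$.
\end{proof}

Thus every LIP mechanism can be run in two stages. With probability $a$ the input is replaced by a fresh sample from $P$, and then a $(\log K)$-PML mechanism is applied.

We record two facts about $\C$. First, its vertices are the points with at most one coordinate strictly between $0$ and $KP_x$. Second, each ordering of $\D$ defines a \emph{greedy vertex}: visit the inputs in order, and give each $x$ the smaller of $KP_x$ and the mass not yet assigned. Every initial segment $S$ receives $\min\{1,KP(S)\}$, the most that $\C$ allows. Hence the greedy vertex maximizes $\sum_xw_x\nu(x)$ over $\C$ whenever $w$ is nonincreasing along the ordering.

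\section{Models and Problem Formulation}\label{sec:model}

\subsection{System and Threat Models}

We use the model of \cite{JLT}. There are $N$ users with independent inputs $X_i$. Each passes her input through her own $\epsilon$-LIP mechanism and reports $Y_i$. An untrusted curator knows the priors and the mechanisms, and estimates $\mathbf S=\sum_if^i(X_i)$, where $f^i:\D\to\R^s$. Surveys, sums and weighted sums have $s=1$. A histogram has $s=d$ and $f^i(x)=\mathbf e_x$, the $x$-th unit vector.

\subsection{Utility Definition}

The error is $E\|\mathbf S-\hat{\mathbf S}\|^2$ in the Euclidean norm, and the best estimator is the conditional mean. Given all the reports, the inputs are still independent, and the law of $X_i$ depends only on $Y_i$. The error is therefore a sum of one term per user, and the terms can be minimized separately \cite[Proposition 2]{JLT}. From now on we consider one user, with query values $f_x\in\R^s$, and put
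\[
\Err(q)=E\big\|f_X-E[f_X\mid Y]\big\|^2,\qquad
\Err^*=\inf\{\Err(q):q\text{ is }\epsilon\text{-LIP}\}.
\]

\subsection{Problem Formulation}

Let $c_{xz}=\|f_x-f_z\|^2$. For a distribution $\nu$ on $\D$, let $\bar f(\nu)=\sum_x\nu(x)f_x$ and $V(\nu)=\sum_x\nu(x)\|f_x\|^2-\|\bar f(\nu)\|^2$. The variance $V$ is concave, and for every $t\in\R^s$,
\begin{equation}\label{eq:var}
\sum_x\nu(x)\|f_x-t\|^2=V(\nu)+\|\bar f(\nu)-t\|^2,\qquad
\sum_{x,z}\nu(x)\nu(z)c_{xz}=2V(\nu).
\end{equation}
The \emph{cost} of a splitting is $\sum_y\lambda_yV(\nu_y)$. Let $D$ be the least cost. By concavity, decomposing each $\nu_y$ into vertices of $\C$ does not raise the cost. So $D$ is the value of a finite linear program and is attained. Equivalently,
\begin{equation}\label{eq:tau}
D=\sum_xP_x\|f_x\|^2-\tau^*,\qquad
\tau^*=\max_{\text{splittings}}\sum_y\lambda_y\|\bar f(\nu_y)\|^2 .
\end{equation}

\begin{prop}\label{prop:mse}
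The mechanism \eqref{eq:mech} has $\Err(q)=(2a-a^2)V(P)+(1-a)^2\sum_y\lambda_yV(\nu_y)$. Consequently
\begin{equation}\label{eq:opt}
\Err^*=(2a-a^2)V(P)+(1-a)^2D.
\end{equation}
\end{prop}
\begin{proof}
The posterior given $y$ is $aP+(1-a)\nu_y$. The law of total variance gives
\[
\Err(q)=V(P)-(1-a)^2\sum_y\lambda_y\|\bar f(\nu_y)-\bar f(P)\|^2 .
\]
By \eqref{eq:var} with $t=\bar f(P)$, the last sum equals $V(P)-\sum_y\lambda_yV(\nu_y)$.
\end{proof}

The first term of \eqref{eq:opt} is the error of \eqref{eq:rr}. It remains to determine $D$.

\section{Privacy-Utility Trade-off}\label{sec:trade}

We begin with a formula that covers all queries. We then treat summation exactly, and finally histograms and other queries of high dimension.

\subsection{Utility-Privacy Tradeoff for an Arbitrary Prior}

For each $x$, order the inputs $z$ by increasing $c_{xz}$, with $x$ first, and let $h_x$ be the greedy vertex. This is the prior conditioned on the fraction $1/K$ of its mass that lies nearest to $x$. Define
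\begin{equation}\label{eq:delta}
\delta_x=\sum_zh_x(z)c_{xz}=\min_{\nu\in\C}\sum_z\nu(z)c_{xz},\qquad
\Delta=\sum_xP_x\delta_x .
\end{equation}
In closed form, $\delta_x=\int_0^\infty\big(1-KP\{z:c_{xz}\le u\}\big)_+\,du$. This is the squared distance to a measure of Chazal, Cohen-Steiner and M\'erigot \cite{CCM}, with mass parameter $1/K$.

Reporting a sample from $h_X$ need not give a splitting, because an output that few inputs choose reveals too much about them. The following construction repairs this.

\medskip
\noindent\textbf{The neighbor-walk mechanism.}
\begin{enumerate}
\item \emph{Symmetrize.} Set $G_{xz}=\max\{P_xh_x(z),P_zh_z(x)\}$. Let $g_x=\sum_zG_{xz}$ denote the current row sums.
\item \emph{Prune.} Visit each unordered pair $\{x,z\}$ once, including those with $x=z$. Lower the common value $G_{xz}=G_{zx}$ by $\min\{G_{xz},\,g_x-P_x,\,g_z-P_z\}$ and update the row sums. At the end, call $z$ a \emph{hub} if $g_z>P_z$.
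\item \emph{Report.} With probability $a$, replace the input by a fresh sample from $P$. Take one step of the walk with transition probabilities $G_{xz}/g_x$. If it lands on a hub, take one more step. Report the final position.
\end{enumerate}
Given the distances $c_{xz}$, the first two steps take $O(d^2\log d)$ arithmetic operations.

\begin{thm}\label{thm:formula}
For every prior, every $\epsilon>0$ and every query,
\begin{equation}\label{eq:main}
\tfrac12(1-e^{-\epsilon})^2\Delta\ \le\ \Err^*-(2e^{-\epsilon}-e^{-2\epsilon})V(P)\ \le\ 3(1-e^{-\epsilon})^2\Delta .
\end{equation}
The neighbor-walk mechanism is $\epsilon$-LIP, and the upper bound holds with its MSE in place of $\Err^*$. In particular, its MSE is at most $6\Err^*$. The constant $1/2$ is best possible, and the constant $3$ cannot be replaced by any number below $2$.
\end{thm}

The proof is in Appendix~\ref{app:formula}. Its main steps are these.
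\begin{itemize}
\item The variance of a member of $\C$ is at least half of its average of $\delta_x$. This gives the lower bound.
\item Symmetrizing at most doubles the total squared distance, and after pruning no two hubs are adjacent.
\item Walks through a hub add to the joint probability of an input and an output. Walks that start at the hub raise the probability of that output by enough to keep the posterior in $\C$.
\item The detours through hubs cost a further factor of at most $3/2$.
\end{itemize}

Note that $\Delta=0$ exactly when every value of $f_X$ has probability at least $1/K$. This condition is therefore necessary and sufficient for the error formula of \cite{JLT} to be attainable by an $\epsilon$-LIP mechanism.

A splitting is a fractional clustering with a lower bound on cluster mass. For ordinary clusterings with at least $r$ points per cluster, Epasto \emph{et al.} \cite{EMMZ} also compare the total cost with nearest-neighbor distances, and their guarantee loses a factor of order $r$. Our lower bound is in the same spirit. The upper bound uses randomization to avoid any such loss.

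\subsection{Exact Tradeoff for Summation}

In statements about running time, $P$, $f$ and $e^{\epsilon}$ are rational and $L$ is their total bit length.

\begin{thm}\label{thm:exact}
Fix the dimension $s$. For every prior, budget and query, an $\epsilon$-LIP mechanism with $\Err(q)=\Err^*$ can be computed in time $\poly(L)$. It has at most $d$ outputs. For each output $y$, all but at most one of the ratios $q_{xy}/\lambda_y$ equal $e^{\epsilon}$ or $e^{-\epsilon}$.
\end{thm}

The proof is in Appendix~\ref{app:exact}. The program \eqref{eq:tau} has a variable for each vertex of $\C$. To solve it, it suffices to maximize $\|\bar f(\nu)\|^2$ plus a linear function of $\nu$. Once $\bar f(\nu)$ is guessed, a maximizer is found by sorting, and only $O(d^{2s})$ orderings arise. This kind of enumeration is standard in convex combinatorial optimization \cite{OR}. Ravi \cite{Ravi} uses a related enumeration to separate the dual program under LDP.

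\subsection{Applications to Histogram Estimation and High-Dimensional Queries}

For histograms the geometry disappears from \eqref{eq:main}. When all inputs are rare, we also obtain the leading constant.

\begin{cor}\label{cor:hist}
Let $f_x=\mathbf e_x$ and $\Gamma=\sum_xP_x(1-KP_x)_+$. Then \eqref{eq:opt} holds with $V(P)=1-\|P\|^2$ and $\Gamma\le D\le6\Gamma$. If $P_{\max}=\max_xP_x\le1/K$, then
\[
\Err^*=1-\|P\|^2-\vartheta\,(e^{\epsilon}+e^{-\epsilon}-2)\|P\|^2
\quad\text{for some }\vartheta\in\big[1-\tfrac23KP_{\max},\,1\big].
\]
\end{cor}
\begin{proof}
Here $\delta_x=2(1-KP_x)_+$, so the first claim is Theorem~\ref{thm:formula}. For the second we use systematic sampling \cite{Madow}. Divide a circle of length $K>2$ into arcs of lengths $m_x=KP_x\le1$. Place a window of length one uniformly at random, and let $\nu(x)$ be its overlap with arc $x$. Then $\nu\in\C$. As the window moves, $\nu(x)$ rises linearly to $m_x$, stays there for a length $1-m_x$, and falls linearly. Hence $E\nu(x)=P_x$ and $E\nu(x)^2=(m_x^2-m_x^3/3)/K$.

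The vector $\nu$ is piecewise affine in the position of the window. By concavity, replacing it by a mixture of its values at the breakpoints gives a splitting of cost at most $EV(\nu)$. Thus $\Gamma\le D\le\Gamma+\frac13K^2P_{\max}\|P\|^2$. To finish, use $V(P)-\Err^*=(1-a)^2(V(P)-D)$, $V(P)-\Gamma=(K-1)\|P\|^2$ and $K/(K-1)\le2$.
\end{proof}

For an arbitrary prior and query, the factor $6$ can be brought as close to one as desired.

\begin{thm}\label{thm:scheme}
Let the dimension $s$ be part of the input, and let $0<\eta\le1$. A deterministic algorithm running in time $\min\{d,1+e^{\epsilon}\}^{O(1/\eta)}\poly(L)$ finds an $\epsilon$-LIP mechanism with
\[
\Err(q)\le(2a-a^2)V(P)+(1+\eta)(1-a)^2D\le(1+\eta)\Err^*.
\]
\end{thm}

The proof is in Appendix~\ref{app:scheme}. We build a short list of estimates that contains a good approximation to the mean of every member of $\C$, and then solve a linear program over the list. The list rests on the sampling lemma of Inaba, Katoh and Imai \cite{IKI}. We apply it to subsets of a larger sample, as in \cite{KSS}, and derandomize it by pairwise independence.

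\textbf{Other privacy notions:} Suppose the constraint is $a\le q_{xy}/\lambda_y\le b$, with any $0\le a<1<b$. This covers asymmetric LIP \cite{ZDS} and, for $a=0$, PML. Put $K=(b-a)/(1-a)$ and read $a$ for $e^{-\epsilon}$ and $b$ for $e^{\epsilon}$. Both propositions, the upper and lower bounds of Theorem~\ref{thm:formula}, and Theorems~\ref{thm:exact} and~\ref{thm:scheme} then hold with the same proofs. The base of the running time in Theorem~\ref{thm:scheme} becomes $\min\{d,K+1\}$.

\subsection{Limits of Efficient Mechanism Design}

The gap exponential time hypothesis (Gap-ETH) \cite{Dinur,MR} asserts the following for some $\zeta>0$. No algorithm running in time $2^{o(m)}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\zeta)m$ clauses can be satisfied at once.

\begin{thm}\label{thm:hard}
Fix any $\epsilon>0$ with $e^{\epsilon}$ rational. Consider the task of finding an $\epsilon$-LIP mechanism with $\Err(q)\le(1+\eta)\Err^*$, given a prior, a query of arbitrary dimension, and $\eta$.
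\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, it cannot be done in time $\poly(L,1/\eta)$.
\item Under Gap-ETH, it cannot be done in time $2^{o(1/\eta)}\poly(L)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:hard}. It builds an instance in which $\Err^*$ is an affine function of the largest number of satisfiable clauses. Under these hypotheses, Theorem~\ref{thm:exact} does not extend to unbounded dimension, and the exponent in Theorem~\ref{thm:scheme} has the right order.

\section{Evaluation}\label{sec:eval}

We evaluate the tradeoff on four examples. All values are derived analytically.

\subsection{Summation}

\subsubsection{Loss from merging inputs}
Let $f_x=x$ on $\{-1,0,1\}$, with $K\ge3$ and $P_{\pm1}=\mu/K$, where $0<\mu<1$. Every $\nu\in\C$ has $\bar f(\nu)^2\le\mu(\nu(-1)+\nu(1))$, so $D\ge(1-\mu)V(P)$. Equality holds for the following splitting. For each sign, give weight $1/K$ to the distribution with mass $\mu$ at $\pm1$ and mass $1-\mu$ at $0$. Give the remaining weight to the point mass at $0$. Hence
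\[
\Err^*/V(P)=1-\mu(1-a)^2 .
\]
Example~\ref{ex:one} has $\mu=0.9$, and the ratio is about $0.118$. For $\mu=1-a$ the ratio is at most $3a$, while merging followed by \eqref{eq:rr} still has error $V(P)$. Merging can thus lose a factor $e^{\epsilon}/3$, whereas the neighbor walk never loses more than $6$.

\subsubsection{Consecutive bins are not optimal}
Let $f_x=x$ be uniform on $\{0,\dots,4\}$, and let $e^{\epsilon}=3/2$. The vertices of $\C$ are the uniform distributions on pairs $\{i,j\}$, with variance $(i-j)^2/4$. The vector $\psi=(1,-\frac12,1,-\frac12,1)$ satisfies $(\psi_i+\psi_j)/2\le(i-j)^2/4$ for $i\ne j$. Thus $D\ge\sum_xP_x\psi_x=2/5$. Weight $2/5$ on $\{0,1\}$ and $1/5$ on each of $\{2,3\}$, $\{3,4\}$, $\{2,4\}$ attains this value, so $\Err^*=82/45$.

The inequality for $\psi$ is tight only for adjacent pairs, $\{0,2\}$ and $\{2,4\}$. These pairs have distinct means, so every $\nu_y$ in an optimal splitting is one of them. Adjacent pairs put mass $1/2$ on the odd inputs, while $P$ puts $2/5$ there. Hence $\{0,2\}$ or $\{2,4\}$ must occur. Every optimal mechanism therefore has an output that makes two inputs more likely and the input between them less likely. Randomized response on consecutive bins \cite{Bins,SPR} has no such output.

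\subsection{Large Domains}

\subsubsection{Locations}
Fix $s$, and let $f_X$ be uniform on the grid $\{1/M,2/M,\dots,1\}^s$ with $M^s\ge2K$. The $M^s/K$ points nearest to any grid point lie at mean squared distance $\Theta(K^{-2/s})$ from it. Theorem~\ref{thm:formula} gives $\Err^*=\Theta(e^{-\epsilon}+e^{-2\epsilon/s})$. From dimension three on, the new term determines the rate.

\subsubsection{Heavy-tailed histograms}
Fix $\alpha>1$, and let $P_x\propto x^{-\alpha}$ on $\{1,\dots,d\}$ with $d\ge4K^{1/\alpha}$. The quantity $\Gamma$ lies between $\frac12P\{x:KP_x\le\frac12\}$ and $P\{x:KP_x<1\}$, and both are $\Theta(K^{1/\alpha-1})$. Corollary~\ref{cor:hist} gives $\Err^*=\Theta(e^{-\epsilon(1-1/\alpha)})$.

\section{Conclusion and Future Work}\label{sec:con}

The least MSE under LIP has two parts. The lower bound on the posterior costs a fixed fraction of the prior variance. The upper bound adds a term governed by the distance from an input to the nearest fraction $1/(1+e^{\epsilon})$ of the prior. The optimum can be computed exactly in fixed dimension, and to any relative accuracy in general.

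We have not determined the best upper constant in \eqref{eq:main}, which lies in $[2,3]$. The exact algorithm uses the ellipsoid method, and a combinatorial algorithm for summation would be more practical. All our results assume that the prior is known exactly and that the users are independent.

\appendices

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

By Proposition~\ref{prop:mse}, \eqref{eq:main} is equivalent to $\Delta/2\le D\le3\Delta$.

\emph{Step 1: the lower bound.} For any splitting, \eqref{eq:var} and \eqref{eq:delta} give
\[
2\sum_y\lambda_yV(\nu_y)=\sum_y\lambda_y\sum_x\nu_y(x)\sum_z\nu_y(z)c_{xz}
\ge\sum_y\lambda_y\sum_x\nu_y(x)\delta_x=\Delta .
\]

\emph{Step 2: the matrix $G$.} Each $h_x$ lies in $\C$, and the maximum of two nonnegative numbers is at most their sum. So the symmetrized matrix satisfies
\begin{equation}\label{eq:G}
0\le G_{xz}=G_{zx}\le KP_xP_z,\qquad g_x\ge P_x,\qquad\sum_{x,z}G_{xz}c_{xz}\le2\Delta .
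\end{equation}
Pruning preserves \eqref{eq:G}. After the pair $\{x,z\}$ is visited, one of $G_{xz}$, $g_x-P_x$ and $g_z-P_z$ is zero. It stays zero, since all three remain nonnegative and never increase. Let $H$ be the set of hubs and $R=\D\setminus H$. It follows that
\begin{equation}\label{eq:hub}
G_{zz'}=0\ \text{ for all }z,z'\in H,\qquad g_x=P_x\ \text{ for all }x\in R.
\end{equation}
In particular, a step from a hub always lands in $R$.

\emph{Step 3: privacy.} Start the walk from a sample of $P$. The joint law of its start and its end $y\in R$ is
\[
J_{xy}=G_{xy}+\sum_{z\in H}\frac{G_{xz}G_{zy}}{g_z}\quad(x\in R),\qquad
J_{zy}=\frac{P_zG_{zy}}{g_z}\quad(z\in H).
\]
Row $x$ of $J$ sums to $P_x$, and $J$ is symmetric on $R\times R$. Hence $\sum_{x\in R}J_{xy}=P_y$, and column $y$ sums to
\[
\lambda_y=P_y+\sum_{z\in H}\frac{P_zG_{zy}}{g_z}.
\]
For $x\in R$, apply \eqref{eq:G} to $G_{xy}$ and to each $G_{xz}$:
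\[
J_{xy}\le KP_xP_y+\sum_{z\in H}\frac{KP_xP_zG_{zy}}{g_z}=KP_x\lambda_y .
\]
For $z\in H$ we have $J_{zy}\le G_{zy}\le KP_zP_y\le KP_z\lambda_y$. Thus $\nu_y(x)=J_{xy}/\lambda_y$ defines a splitting. The neighbor-walk mechanism has $q_{xy}=a\lambda_y+(1-a)J_{xy}/P_x$, which is \eqref{eq:mech}. It is $\epsilon$-LIP by Proposition~\ref{prop:split}.

\emph{Step 4: the cost.} Put
\[
A=\sum_{x,y\in R}G_{xy}c_{xy},\qquad W_z=\sum_{x\in R}G_{xz}c_{xz},\qquad W=\sum_{z\in H}W_z .
\]
By \eqref{eq:G} and \eqref{eq:hub}, $A+2W\le2\Delta$. For a hub $z$, let $\pi_z(x)=G_{xz}/g_z$, a distribution on $R$. The two identities in \eqref{eq:var}, the first with $t=f_z$, give
\[
\sum_{x,y\in R}\frac{G_{xz}G_{zy}}{g_z}c_{xy}=2g_zV(\pi_z)\le2W_z .
\]
Also $\sum_yJ_{zy}c_{zy}=(P_z/g_z)W_z\le W_z$. Using \eqref{eq:var} with $t=f_y$, we conclude that
\[
\sum_y\lambda_yV(\nu_y)\le\sum_{x,y}J_{xy}c_{xy}\le A+3W\le\tfrac32(A+2W)\le3\Delta .
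\]
By Step 1 this is at most $6D$, so the MSE is at most $6\Err^*$.

\emph{Step 5: the constants.} Take a histogram with a uniform prior and $d=kK$, where $k\ge2$ is an integer. Then $\Delta=2(1-1/k)$. The uniform distributions on all $k$-subsets, with equal weights, form a splitting of cost $1-1/k$. So $D=\Delta/2>0$.

For the upper constant, let $n\ge5$, $0<b\le1/2$ and $K=n(1-b)+b>2$. Take $f_0=0$ with $P_0=b/K$, and $f_i=\mathbf e_i$ with $P_i=(1-b)/K$ for $1\le i\le n$. Then $\delta_0=1-b$ and $\delta_i=b$, so $K\Delta=(n+1)b(1-b)$. For $\nu\in\C$, the numbers $\nu(1),\dots,\nu(n)$ are at most $1-b$ and sum to at most one. Their squares therefore sum to at most $(1-b)^2+b^2$, and
\[
V(\nu)=1-\nu(0)-\sum_{i\ge1}\nu(i)^2\ge2b(1-b)-\nu(0).
\]
Averaging over a splitting gives $KD\ge2Kb(1-b)-b$. The resulting lower bound on $D/\Delta$ tends to $(2n-1)/(n+1)$ as $b\to0$, and this tends to $2$ as $n\to\infty$. \qed

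\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We use two results of Gr\"otschel, Lov\'asz and Schrijver \cite[Theorems 6.4.9 and 6.5.11]{GLS}. They concern a rational polytope, not necessarily of full dimension, with a known bound on the bit length of each vertex or, equivalently up to a polynomial, of each defining inequality. First, exact linear optimization and exact separation reduce to each other in time polynomial in that bound, the dimension and the input length. Second, given either oracle, a rational point of the polytope can be written in polynomial time as a convex combination of affinely independent vertices.

\emph{Step 1: a lifted polytope.} Let $\mathcal V$ be the vertex set of $\C$, and let
\[
\mathcal Q=\operatorname{conv}\big\{(\nu,\|\bar f(\nu)\|^2),\ (\nu,-1)\ :\ \nu\in\mathcal V\big\}\subset\R^{d+1}.
\]
The description of $\mathcal V$ in Section~\ref{sec:def} shows that these points have bit length $\poly(L)$. In any convex combination, replacing $(\nu,-1)$ by $(\nu,\|\bar f(\nu)\|^2)$ strictly raises the last coordinate. Since \eqref{eq:tau} is attained on vertices, $\tau^*=\max\{\tau:(P,\tau)\in\mathcal Q\}$.

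\emph{Step 2: linear optimization over $\mathcal Q$.} Let the objective be $\langle w,\nu\rangle+\beta\tau$. If $\beta\le0$, a maximizer is $(\nu,-1)$, where $\nu$ is the greedy vertex for decreasing $w$. If $\beta>0$, we must maximize $F(\nu)=\langle w,\nu\rangle+\beta\|\bar f(\nu)\|^2$ over $\mathcal V$. For $t\in\R^s$, define the scores $w_x(t)=w_x+2\beta\langle t,f_x\rangle$ and the function
\begin{equation}\label{eq:lin}
F_t(\nu)=\sum_xw_x(t)\nu(x)-\beta\|t\|^2=F(\nu)-\beta\|\bar f(\nu)-t\|^2 .
\end{equation}
For each pair with $f_x\ne f_z$, the equation $w_x(t)=w_z(t)$ defines a hyperplane. These hyperplanes cut $\R^s$ into $O(d^{2s})$ open cells, whose closures cover $\R^s$. The cells can be listed in polynomial time: insert the hyperplanes one by one, and test by linear programming which cells each one splits. For $s=1$ it is enough to sort at most $\binom d2$ numbers.

On each cell, the ordering by decreasing score is constant if ties are broken by a fixed rule. Call its greedy vertex the \emph{candidate} of the cell. The candidate maximizes $F_t$ over $\C$ for every $t$ in the cell and, by continuity, in its closure. Let $\nu^\circ$ maximize $F$, put $t=\bar f(\nu^\circ)$, and let $\nu$ be the candidate of a cell whose closure contains $t$. By \eqref{eq:lin},
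\[
F(\nu)\ge F_t(\nu)\ge F_t(\nu^\circ)=F(\nu^\circ).
\]
So the best candidate maximizes $F$.

\emph{Step 3: recovering the mechanism.} Step 2 yields a polynomial-time separation algorithm for $\mathcal Q$, and hence for $\mathcal Q\cap(\{P\}\times\R)$. Optimizing over this intersection gives $\tau^*$. Now write $(P,\tau^*)=\sum_y\lambda_y(\nu_y,\tau_y)$, with positive weights and affinely independent vertices of $\mathcal Q$. Maximality of $\tau^*$ excludes $\tau_y=-1$. So $(\lambda_y,\nu_y)$ is an optimal splitting, and \eqref{eq:mech} is an optimal mechanism. The claim about the ratios holds because $\nu_y\in\mathcal V$.

Suppose there were more than $d$ outputs. Then $\sum_y\mu_y\nu_y=0$ for some $\mu\ne0$, and summing coordinates gives $\sum_y\mu_y=0$. Affine independence forces $\sum_y\mu_y\tau_y\ne0$. Moving $\lambda$ slightly along $\mu$ or $-\mu$ would then give a point of $\mathcal Q$ above $(P,\tau^*)$, a contradiction. \qed

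\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

Call a finite set $T\subset\R^s$ \emph{adequate} if for every $\nu\in\C$ there is $t(\nu)\in T$ with $\|t(\nu)-\bar f(\nu)\|^2\le\eta V(\nu)$.

\emph{Step 1: an adequate set suffices.} Solve the linear program
\[
\min\sum_{x\in\D,\,t\in T}J_{xt}\|f_x-t\|^2
\quad\text{subject to}\quad
\sum_tJ_{xt}=P_x,\qquad 0\le J_{xt}\le KP_x\sum_zJ_{zt}.
\]
The nonzero columns of a feasible $J$, once normalized, form a splitting. By \eqref{eq:var}, its cost is at most the objective value. Conversely, take an optimal splitting and put $J_{xt}=\sum_{y:\,t(\nu_y)=t}\lambda_y\nu_y(x)$. This is feasible, and by \eqref{eq:var} its value is at most $(1+\eta)D$. By Proposition~\ref{prop:mse}, an optimal $J$ gives the required mechanism. The sets below consist of averages of $O(1/\eta)$ query values, so the time is polynomial in $L$, $1/\eta$ and $|T|$.

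\emph{Step 2: the case $d\le K$.} Let $k=\lceil1/\eta\rceil$, and let $T$ consist of all averages of $k$ query values, with repetition allowed. Then $|T|\le d^k$. The average over $k$ independent samples from $\nu$ has expected squared distance $V(\nu)/k$ from $\bar f(\nu)$. So $T$ is adequate.

\emph{Step 3: the case $d>K$.} Let $\kappa=\lceil K\rceil$, $k=\lceil8/\eta\rceil$ and $n=2\kappa k$. Choose a prime $p$ between $\max\{2d,n\}$ and twice that number. Since $\sum_x\lceil pP_x/2\rceil\le p/2+d\le p$, we can construct a map $\ell:\mathbb F_p\to\D$ with $P'_x:=|\ell^{-1}(x)|/p\ge P_x/2$ for all $x$. For $(\alpha,\beta)\in\mathbb F_p^2$ and $1\le j\le n$, put $Z_j=\ell(\alpha+\beta j)$. Let $T$ consist of the points
\[
\frac1{|I|}\sum_{j\in I}f_{Z_j},\qquad
(\alpha,\beta)\in\mathbb F_p^2,\quad I\subseteq\{1,\dots,n\},\quad 1\le|I|\le2k .
\]
This list has length at most $p^2(en/(2k))^{2k}=p^2(e\kappa)^{2k}=K^{O(1/\eta)}d^2$.

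To show that $T$ is adequate, fix $\nu\in\C$ and draw $(\alpha,\beta)$ uniformly. The $Z_j$ are pairwise independent with law $P'$. Using independent coins, put $j$ in $I$ with probability $\nu(Z_j)/(2\kappa P'_{Z_j})$, which is at most one. The pairs $(Z_j,\mathbf 1\{j\in I\})$ are pairwise independent, and $\Pr(j\in I,\,Z_j=x)=\nu(x)/(2\kappa)$. With $U=\sum_{j\in I}(f_{Z_j}-\bar f(\nu))$, it follows that
\[
E|I|=k,\qquad\operatorname{Var}|I|\le k,\qquad E\|U\|^2=kV(\nu).
\]
By Chebyshev's inequality, the event $k/2\le|I|\le2k$ has probability at least $1-4/k\ge1/2$. Some outcome in this event therefore has $\|U\|^2\le2kV(\nu)$. The corresponding point of $T$ lies at squared distance $\|U\|^2/|I|^2\le8V(\nu)/k\le\eta V(\nu)$ from $\bar f(\nu)$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\emph{Step 1: a quadratic form.} We start with the standard passage from 3-SAT to not-all-equal constraints. Take a formula with $m$ clauses of three literals each, with repetition allowed. Let $\sat$ be the largest number of clauses that can be satisfied at once. Introduce a sign for each variable that occurs, an auxiliary sign $w_C$ for each clause $C$, and a reference sign $w_0$. Add unused signs until there are $n=4m+1$ in all. A literal is the sign of its variable or the negative of that sign, and it counts as true when it differs from $w_0$.

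Let $\omega(x,y,z)=(x-y)^2+(y-z)^2+(x-z)^2$. On signs, $\omega$ is $0$ if all three agree and $8$ otherwise. Define the quadratic form
\[
\Phi=\sum_{C=(l_1\vee l_2\vee l_3)}\big[\omega(l_1,l_2,w_C)+\omega(-w_C,l_3,w_0)\big].
\]
The maximum of a bracket over $w_C$ is $8$ if $l_1=l_2=l_3=w_0$, and $16$ otherwise. So the maximum of $\phi=\Phi/n^2$ over sign vectors is
\[
\phi^*=8(m+\sat)/n^2\le1 .
\]
The form $\Phi(\xi)$ is a sum of $6m$ terms $(\xi_i\pm\xi_j)^2$. Thus $\Phi(\xi)=\|\sum_j\xi_jv_j\|^2$ for explicit integer vectors $v_j$ with $\sum_j\|v_j\|^2\le24m\le6n$. For $\xi\in[-1,1]^n$, convexity and the bound $\Phi(\xi)\le24m\|\xi\|_\infty^2$ give
\begin{equation}\label{eq:phi}
\phi(\xi)\le\phi^*,\qquad\phi(\xi)\le6\|\xi\|_1/n .
\end{equation}

\emph{Step 2: the instance.} Let $\gamma=\min\{1/2,K-2\}>0$. The inputs are $(j,\pm)$ for $1\le j\le n$, and two more symbols $o$ and $\star$. Set
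\[
\begin{aligned}
KP_{(j,\pm)}&=\gamma/n, & KP_o&=1-\gamma, & KP_\star&=K-1-\gamma\ge1,\\
f_{(j,\pm)}&=(\pm v_j,3,0), & f_o&=(0,0,0), & f_\star&=(0,0,4).
\end{aligned}
\]
The average of $\|f_{(j,\pm)}\|^2$ is at most $15$, so $\Err^*\le\sum_xP_x\|f_x\|^2\le16$. For $\nu\in\C$, define
\[
\xi_j=\frac n\gamma\big(\nu(j,+)-\nu(j,-)\big),\qquad
u=\frac1\gamma\sum_j\big(\nu(j,+)+\nu(j,-)\big),\qquad r=\nu(\star).
\]
Then $\xi\in[-1,1]^n$, $u\in[0,2]$, $r\in[0,1]$ and
\[
\|\bar f(\nu)\|^2=\gamma^2\phi(\xi)+9\gamma^2u^2+16r^2 .
\]
Numbers $x,y\in[0,1]$ satisfy $|x-y|\le\min\{x+y,2-x-y\}$, so $\|\xi\|_1/n\le\min\{u,2-u\}$. Also $1-r-\gamma u=\nu(o)\le1-\gamma$. Together with \eqref{eq:phi}, these give
\begin{equation}\label{eq:cons}
\phi(\xi)\le\min\{\phi^*,\,6u,\,6(2-u)\},\qquad\gamma(1-u)\le r .
\end{equation}

\emph{Step 3: an affine upper bound.} Consider the affine function
\[
\Lambda(\nu)=\gamma^2\phi^*(2-u-2r)+9\gamma^2(3u-2+2r)+16r .
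\]
We claim that $\|\bar f(\nu)\|^2\le\Lambda(\nu)$ on $\C$. We have $\|\bar f(\nu)\|^2-\Lambda(\nu)=\gamma^2\Xi-16r(1-r)$, where
\[
\Xi=\phi(\xi)-\phi^*(2-u-2r)+9(u^2-3u+2-2r).
\]
We bound $\Xi$ in two ways. The coefficient of $r$ is $2\phi^*-18<0$, so
\[
\Xi\le\phi(\xi)-\phi^*(2-u)+9(1-u)(2-u).
\]
If $u\ge1$, average the first and third bounds on $\phi(\xi)$ in \eqref{eq:cons} with weights $2-u$ and $u-1$. This gives $\phi(\xi)\le(2-u)\phi^*+6(u-1)(2-u)$, and hence $\Xi\le0$. If $u<1$, then $\phi(\xi)\le\phi^*(2-u)$, and hence $\Xi\le18(1-u)\le18r/\gamma$. In both cases $\Xi\le18r/\gamma$.

Next, $\phi(\xi)\le6u$, $-\phi^*(2-u-2r)\le u$ and $9(u^2-3u)\le-9u$. Adding these gives $\Xi\le18(1-r)$. Now average the two bounds on $\Xi$ with weights $1-r$ and $r$:
\[
\gamma^2\Xi\le18(\gamma+\gamma^2)\,r(1-r)\le16\,r(1-r).
\]
This proves the claim. Since $\Lambda$ is affine, $\tau^*\le\Lambda(P)$.

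\emph{Step 4: the bound is attained.} Let $\sigma$ be a sign vector with $\phi(\sigma)=\phi^*$. Take the following four members of $\C$:
\begin{itemize}
\item with weight $(K-1-\gamma)/K$, the point mass at $\star$;
\item with weight $\gamma/K$, mass $\gamma/n$ on each $(j,\sigma_j)$ and mass $1-\gamma$ on $o$;
\item with weight $\gamma/K$, the same with $-\sigma$ in place of $\sigma$;
\item with weight $(1-\gamma)/K$, mass $\gamma/n$ on every $(j,\pm)$ and mass $1-2\gamma$ on $o$.
\end{itemize}
Their mixture is $P$. Their values of $(\xi,u,r)$ are $(0,0,1)$, $(\sigma,1,0)$, $(-\sigma,1,0)$ and $(0,2,0)$. In each case $\Xi=0$ and $r(1-r)=0$. Hence $\tau^*=\Lambda(P)$.

At $\nu=P$ we have $2-u-2r=2\gamma/K$. By \eqref{eq:tau} and \eqref{eq:opt},
\[
\Err^*=B-\rho\,\frac{\sat}{n^2},\qquad\rho=\frac{16\gamma^3(1-a)^2}{K}.
\]
Here $B$ is a rational number computable from the formula in polynomial time, and $\rho>0$ depends only on $\epsilon$.

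\emph{Step 5: conclusion.} The instance has length $\poly(m)$, and the MSE of a rational mechanism can be evaluated in polynomial time. Suppose $\Err^*\le\Err(q)\le(1+\eta)\Err^*$. Since $\Err^*\le16$ and $n\le5m$,
\[
\sat-\frac{400\,\eta m^2}{\rho}\ \le\ \frac{n^2}{\rho}\big(B-\Err(q)\big)\ \le\ \sat .
\]
With $\eta=\rho/(800m^2)$, this determines the integer $\sat$, which proves the first claim. With $\eta=\rho\zeta/(800m)$, it determines $\sat$ to within $\zeta m/2$. An algorithm running in time $2^{o(1/\eta)}\poly(L)$ would then solve the gap problem in time $2^{o(m)}$, which proves the second claim. \qed

\begin{thebibliography}{99}

\bibitem{CF} F.~du Pin Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conference}, 2012.

\bibitem{JLT} B.~Jiang, M.~Li, and R.~Tandon, ``Context-aware data aggregation with localized information privacy,'' arXiv:1804.02149, 2018.

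\bibitem{JLTj} B.~Jiang, M.~Li, and R.~Tandon, ``Local information privacy and its application to privacy-preserving data aggregation,'' \emph{IEEE Trans. Dependable Secure Comput.}, vol.~19, no.~3, pp.~1918--1935, 2022.

\bibitem{JLTc} B.~Jiang, M.~Li, and R.~Tandon, ``Correction to `Local information privacy and its applications to data aggregation','' arXiv:2410.12309, 2024.

\bibitem{LTS} M.~Lopuha\"a-Zwakenberg, H.~Tong, and B.~\v{S}kori\'c, ``Data sanitisation protocols for the privacy funnel with differential privacy guarantees,'' \emph{Int. J. Advances in Security}, vol.~13, 2020.

\bibitem{GSO} L.~Grosse, S.~Saeidian, and T.~J. Oechtering, ``Extremal mechanisms for pointwise maximal leakage,'' arXiv:2310.07381, 2023.

\bibitem{GSSOS} L.~Grosse, S.~Saeidian, P.~Sadeghi, T.~J. Oechtering, and M.~Skoglund, ``Quantifying privacy via information density,'' arXiv:2402.12967, 2024.

\bibitem{ZSS} A.~Zamani, P.~Sadeghi, and M.~Skoglund, ``An information geometric approach to local information privacy with applications to max-lift and local differential privacy,'' arXiv:2501.11757, 2025.

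\bibitem{Bins} B.~Ghazi, P.~Kamath, R.~Kumar, E.~Leeman, P.~Manurangsi, A.~Varadarajan, and C.~Zhang, ``Regression with label differential privacy,'' in \emph{Proc. ICLR}, 2023.

\bibitem{SPR} E.~Ghazi, J.~Nasser, F.~Calmon, and I.~Issa, ``Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy,'' arXiv:2606.07443, 2026.

\bibitem{Ravi} N.~Ravi, ``Structure and complexity of optimal locally private channels for M-ary hypothesis testing,'' arXiv:2612.28090, 2026.

\bibitem{PML} S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund, ``Pointwise maximal leakage,'' arXiv:2205.04935, 2022.

\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, pp.~2590--2615, 2011.

\bibitem{CCM} F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot, ``Geometric inference for probability measures,'' \emph{Found. Comput. Math.}, vol.~11, pp.~733--751, 2011.

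\bibitem{EMMZ} A.~Epasto, M.~Mahdian, V.~Mirrokni, and P.~Zhong, ``Massively parallel and dynamic algorithms for minimum size clustering,'' arXiv:2106.02685, 2021.

\bibitem{OR} S.~Onn and U.~G. Rothblum, ``Convex combinatorial optimization,'' \emph{Discrete Comput. Geom.}, vol.~32, pp.~549--566, 2004.

\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, pp.~333--354, 1949.

\bibitem{IKI} M.~Inaba, N.~Katoh, and H.~Imai, ``Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering,'' in \emph{Proc. Symp. Computational Geometry}, 1994.

\bibitem{KSS} A.~Kumar, Y.~Sabharwal, and S.~Sen, ``Linear-time approximation schemes for clustering problems in any dimensions,'' \emph{J. ACM}, vol.~57, no.~2, 2010.

\bibitem{ZDS} M.~A. Zarrabian, N.~Ding, and P.~Sadeghi, ``On the lift, related privacy measures, and applications to privacy-utility tradeoffs,'' arXiv:2303.01017, 2023.

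\bibitem{Dinur} I.~Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.

\bibitem{MR} P.~Manurangsi and P.~Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\end{thebibliography}
\end{document}
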